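# Implicit Determinant Method for Degenerate Affine Eigenvalue Optimization: Regular Equations of Polynomial Size and Recovery from Inexact Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

We minimize the largest eigenvalue of an $n\times n$ Hermitian matrix that depends affinely on any number of parameters, assuming only that the set of minimizers is nonempty and bounded. In degenerate cases an error $\delta$ in the data can move the minimizer by a root of $\delta$ whose order is exponential in $n$. We prove that every minimizer is nevertheless part of a regular zero of an overdetermined system of implicit determinants, with fewer than $2n^2$ unknowns and polynomially many equations. This yields an algorithm which, given $\delta$ and data with error $\delta$, returns a point within $O(\delta)$ of an exact minimizer, for each fixed problem and all sufficiently small $\delta$. Its cost in exact arithmetic is polynomial in $n$ and $\log(1/\delta)$. The error constant and the threshold for $\delta$ depend on the problem.

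*Mathematics subject classification:* 15A18, 65F15, 65H10, 90C22.

*Key words:* Eigenvalue optimization, Implicit determinant method, Degenerate minimizer, Linear matrix inequality, Error bound.

## 1. Introduction

Let $A_0,\dots,A_d\in\mathbb C^{n\times n}$ be Hermitian, let $A(\omega)=A_0+\sum_{i=1}^d\omega_iA_i$, and let $\varphi(\omega)$ be the largest eigenvalue of $A(\omega)$. We study

$$\min_{\omega\in\mathbb R^d}\varphi(\omega).\tag{1.1}$$

Our only hypothesis is that the set $\Omega^*$ of minimizers is nonempty and bounded. The optimal value is denoted by $\lambda^*$.

Problem (1.1) includes the computation of the Lovász number of a graph [13]. It also includes the solution of a linear matrix inequality $A(\omega)\preceq0$ whose solution set is nonempty and bounded but which has no strict solution.

Fast local methods usually need more. Newton-type methods [16, 19] assume transversality and a second order condition. The interior point analysis of [14] assumes strict complementarity. The Gauss–Newton method of Bao *et al.* [1] assumes a second order condition and a constraint qualification. Mohammad-Nezhad *et al.* [15] obtain superlinear convergence from a reparametrization of the central path, whose degree is an input.

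Degeneracy affects accuracy as well as speed. By Sturm's error bounds [22], a residual $\delta$ guarantees only an error $O(\delta^{2^{-s}})$, where the singularity degree $s$ can be of order $n$; see also [17, 21]. In Example 5.2, with $n=10$, changing the data by $10^{-16}$ moves the minimizer by more than $0.14$. Solving the perturbed problem faster or more accurately does not help.

Kolmogorov, Naldi and Zapata [9] construct polynomial equations that have a solution of a degenerate matrix inequality as an isolated real zero. They point out that Newton's method for these equations may be slow or divergent. General deflation [11] makes an isolated complex zero regular, but doubles the number of unknowns at each stage.

The implicit determinant method (IDM) of Spence and Poulton [20] and Freitag and Spence [4] describes the desired point as a *regular* zero of functions evaluated by bordered linear systems. Gong and Su [5] constructed such functions for one-parameter eigenvalue optimization, when the optimal eigenvalue is simple or double and a nondegeneracy condition holds. For higher multiplicity they suggested an overdetermined system and left its analysis open. This raises the question whether a small regular system always exists.

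In this paper we answer the question for (1.1). A zero is called regular if the Jacobian there has full column rank.

1. Every minimizer is part of a regular zero of an explicit system with fewer than $2n^2$ real unknowns and $O(n^6)$ equations (Theorem 3.1). The same holds for every strictly feasible semidefinite program with a nonzero objective and a nonempty bounded solution set.
2. For each fixed problem (1.1) and all small $\delta$, this system can be identified and solved from $\delta$ and data with error $\delta$, at polynomial cost. The result is within $O(\delta)$ of an exact minimizer and its eigenspace, whatever the singularity degree (Theorem 4.1).
3. In the same sense, a solution of maximal rank of any feasible linear matrix inequality with linearly independent $A_1,\dots,A_d$ can be recovered with error $O(\delta)$ (Corollary 4.1).

The extra unknown in our system is a flag of subspaces, determined by the decay rates of the eigenvalues along the central path. The main step is to prove that this flag is infinitesimally rigid.

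Several ideas come from elsewhere. Kahan [7] and Zeng [23] showed that multiple roots of polynomials become well conditioned when their structure is imposed. Staircase forms occur in facial reduction [12, 22], and decay rates along central paths are studied in [21]. Our passage to a graded limit is modelled on the use of flags in geometric invariant theory [8, 10].

Section 2 studies the limit of the central path. Section 3 constructs the system and proves its regularity. Section 4 treats inexact data, and Section 5 gives two examples.

## 2. Limiting Structure of the Central Path

In Sections 2 and 3 we allow any Hermitian matrix $B$ in the problem

$$\min\ \lambda\quad\text{subject to}\quad S(\omega,\lambda)\equiv\lambda B-A(\omega)\succeq0.\tag{2.1}$$

Problem (1.1) is the case $B=I$. Every semidefinite program in inequality form with a nonzero objective becomes (2.1) after a linear change of variables. We keep the notation $\Omega^*,\lambda^*$ and put $\langle X,Y\rangle=\operatorname{tr}(XY)$.

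**Assumption 2.1.** *Some $S(\omega,\lambda)$ is positive definite, and the solution set of (2.1) is nonempty and bounded.*

The first part is automatic if $B=I$. Under this assumption there is no nonzero $(\omega,\lambda)$ with $\lambda\le0$ and $\lambda B-\sum\omega_iA_i\succeq0$. Hence $B,A_1,\dots,A_d$ are linearly independent, and on the feasible set $\lambda$ grows at least linearly with $\|(\omega,\lambda)\|$.

It follows that, for $\mu>0$, the strictly convex barrier function

$$\lambda/\mu-\ln\det S(\omega,\lambda)\tag{2.2}$$

has a unique minimizer $(\omega_\mu,\lambda_\mu)$. These points form the central path. With $S_\mu=S(\omega_\mu,\lambda_\mu)$ and $Y_\mu=\mu S_\mu^{-1}$, the optimality conditions are

$$\langle Y_\mu,B\rangle=1,\qquad\langle Y_\mu,A_i\rangle=0\quad(1\le i\le d).\tag{2.3}$$

Consequently, for all $(\omega,\lambda)$,

$$\langle Y_\mu,S(\omega,\lambda)\rangle=n\mu+\lambda-\lambda_\mu.\tag{2.4}$$

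### 2.1. Exponents and limiting frames

**Lemma 2.1.** *Under Assumption 2.1 the following hold.*

(a) *$0\le\lambda_\mu-\lambda^*\le n\mu$, and $S(\omega,\lambda^*)\preceq nS_\mu$ for all $\omega\in\Omega^*$.*

(b) *$S_\mu$ and $Y_\mu$ are bounded for $\mu\le1$.*

(c) *The matrix $E=\mu S_\mu^{-1/2}S_\mu'S_\mu^{-1/2}$ satisfies $\|E\|_F\le\sqrt n$, where the prime denotes $d/d\mu$.*

*Proof.* Insert a solution in (2.4). This gives the bound on $\lambda_\mu$ and $\operatorname{tr}(S_\mu^{-1}S(\omega,\lambda^*))\le n$, which proves (a).

Since $\lambda_\mu$ is bounded, so is $S_\mu$. Inserting a strictly feasible point in (2.4) bounds $Y_\mu$.

Differentiating (2.3) shows that $S_\mu^{-1}-\mu S_\mu^{-1}S_\mu'S_\mu^{-1}$ is orthogonal to $B,A_1,\dots,A_d$, and hence to $S_\mu'$. Thus $\|E\|_F^2=\operatorname{tr}E\le\sqrt n\,\|E\|_F$. □

By (2.3) the central path is semialgebraic. We use the following standard fact [3]: a real semialgebraic function of $\mu$ is either zero for all small $\mu>0$, or equals $(c+o(1))\mu^a$ with $c\ne0$ and $a$ rational. In particular, a bounded one converges as $\mu\to0$.

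The next theorem shows that a diagonal scaling in a *fixed* basis keeps $S_\mu$ well conditioned.

**Theorem 2.1.** *Under Assumption 2.1 there are rational numbers $0\le\alpha_1\le\dots\le\alpha_n\le1$ and a unitary matrix $U$ such that, with $D_\mu=\operatorname{diag}(\mu^{\alpha_j/2})$, the limit*

$$\widehat S=\lim_{\mu\to0}D_\mu^{-1}U^{\mathrm H}S_\mu UD_\mu^{-1}\tag{2.5}$$

*exists and is positive definite.*

*Proof.* Apply Cholesky factorization with diagonal pivoting. By semialgebraicity the pivot order can be taken constant for small $\mu$. After a fixed permutation,

$$S_\mu=L\Delta L^{\mathrm H},$$

where $L$ is unit lower triangular, $|L_{ij}|\le1$, and $\Delta$ is positive diagonal with nonincreasing entries. The factors are semialgebraic. Hence $L\to L_0$ and $\Delta_{jj}=(c_j+o(1))\mu^{\alpha_j}$, with $c_j>0$ and nondecreasing rational $\alpha_j$. As $L$ and $L^{-1}$ are bounded, Lemma 2.1(b) gives $0\le\alpha_j\le1$.

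The matrix $N=\mu L^{-1}L'$ is strictly lower triangular, and

$$\mu\Delta^{-1/2}L^{-1}S_\mu'L^{-\mathrm H}\Delta^{-1/2}
=\Delta^{-1/2}N\Delta^{1/2}+\mu\Delta'\Delta^{-1}+\Delta^{1/2}N^{\mathrm H}\Delta^{-1/2}.$$

The left side is unitarily similar to $E$. Its strictly lower triangular part is therefore bounded, so

$$N_{ij}=O(\mu^{(\alpha_i-\alpha_j)/2})\qquad(i>j).$$

Put $R=L_0^{-1}L$. Then $R\to I$ and $\mu R'=RN$. We claim that $R_{ij}=O(\mu^{(\alpha_i-\alpha_j)/2})$ for $i\ge j$. This is clear if $\alpha_i=\alpha_j$. Otherwise, induction on $i-j$ gives

$$\mu R_{ij}'=\sum_{j<k\le i}R_{ik}N_{kj}=O(\mu^{(\alpha_i-\alpha_j)/2}),$$

and integration from $0$ proves the claim. Thus the unit lower triangular matrix $D_\mu^{-1}RD_\mu$ is bounded, and it converges to a nonsingular matrix.

Finally, write $L_0=UR_0$ with $U$ unitary and $R_0$ upper triangular. The matrix $D_\mu^{-1}R_0D_\mu$ also has a nonsingular limit, and $D_\mu^{-1}\Delta D_\mu^{-1}\to\operatorname{diag}(c_j)$. Since $U^{\mathrm H}S_\mu U=(R_0R)\Delta(R_0R)^{\mathrm H}$, the result follows. □

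We partition matrices into blocks according to equal exponents $\alpha_j$. The theorem remains true if $U$ is multiplied on the right by a block diagonal unitary matrix. The matrices so obtained are called *limiting frames*. They form a compact set.

### 2.2. The graded limit and its rigidity

In the rest of this section we change the basis so that $U=I$.

Give the position $(i,j)$ the *weight* $\alpha_i+\alpha_j\in[0,2]$. For a Hermitian matrix $X$ and a real number $w$, let $X_{[w]}$ retain the entries of weight $w$ and be zero elsewhere. Let $\mathcal E_w$ be the space of Hermitian matrices whose entries of weight greater than $w$ vanish. The scaling in (2.5) is

$$\Phi_\mu X\equiv D_\mu^{-1}XD_\mu^{-1}=\sum_w\mu^{-w/2}X_{[w]}.$$

Define

$$\mathcal L=\operatorname{span}_{\mathbb R}\{A_1,\dots,A_d\},\qquad
\widehat{\mathcal L}=\bigoplus_w\{X_{[w]}:X\in\mathcal L\cap\mathcal E_w\}.$$

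Build a basis $H_1,\dots,H_d$ of $\mathcal L$ by successively extending bases of the nested spaces $\mathcal L\cap\mathcal E_w$. If $H_k$ is added at weight $w_k$, then the matrices $\widehat H_k=(H_k)_{[w_k]}$ form a basis of $\widehat{\mathcal L}$. Moreover,

$$H_k(\mu)\equiv\mu^{w_k/2}\Phi_\mu H_k\to\widehat H_k,\qquad B(\mu)\equiv\mu\Phi_\mu B\to B_{[2]}.\tag{2.6}$$

By (2.5), the limits

$$S^*=\lim S_\mu=\widehat S_{[0]},\qquad Y^*=\lim Y_\mu=(\widehat S^{-1})_{[2]}\tag{2.7}$$

exist, and $Y^*$ satisfies (2.3).

**Lemma 2.2.** *Let $\omega\in\Omega^*$ and $S=S(\omega,\lambda^*)$. Then*

$$S\in\mathcal E_0,\qquad\widehat S^{-1}\perp\widehat{\mathcal L},\qquad
\widehat S\in S+\widehat{\mathcal L}+\mathbb RB_{[2]}.$$

*Proof.* By Lemma 2.1(a), $\Phi_\mu S$ is bounded. Hence $S$ has no entries of positive weight.

We have $\langle(\Phi_\mu S_\mu)^{-1},\Phi_\mu X\rangle=\langle S_\mu^{-1},X\rangle$. Passing to the limit in (2.3) with (2.6) gives

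$$\langle\widehat S^{-1},\widehat H_k\rangle=0,\qquad\langle\widehat S^{-1},B_{[2]}\rangle=1.$$

This proves the second assertion. It also shows that $B_{[2]},\widehat H_1,\dots,\widehat H_d$ are linearly independent.

Since $S_\mu-S\in\mathcal L+\mathbb RB$ and $\Phi_\mu S=S$, we can write

$$\Phi_\mu S_\mu=S+c_0(\mu)B(\mu)+\sum_{k=1}^dc_k(\mu)H_k(\mu).\tag{2.8}$$

The left side converges, and the limits in (2.6) are independent. Hence the coefficients converge, which proves the last assertion. □

In particular, $S^*$ has maximal rank among the matrices $S(\omega,\lambda^*)$ with $\omega\in\Omega^*$, because it is positive definite on the block of exponent zero.

For $Z\in\mathbb C^{n\times n}$, write

$$Z\cdot X=Z^{\mathrm H}X+XZ.$$

This is the derivative of $T\mapsto T^{\mathrm H}XT$ at $T=I$ in the direction $Z$. The following lemma is the key to the paper.

**Lemma 2.3.** *Suppose that all eigenvalues of $Z$ are real, and that for some $\omega\in\Omega^*$*

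$$Z\cdot\widehat{\mathcal L}\subset\widehat{\mathcal L},\qquad Z\cdot S(\omega,\lambda^*)\in\widehat{\mathcal L},\qquad Z\cdot B_{[2]}=0.$$

*Then $Z=0$.*

*Proof.* By Lemma 2.2, the matrix $X=Z\cdot\widehat S$ lies in $\widehat{\mathcal L}$. So does $Z\cdot X$. Therefore

$$0=\langle\widehat S^{-1},Z\cdot X\rangle
=\operatorname{tr}\big(X(\widehat S^{-1}Z^{\mathrm H}+Z\widehat S^{-1})\big)
=\operatorname{tr}(X\widehat S^{-1}X\widehat S^{-1})
=\|\widehat S^{-1/2}X\widehat S^{-1/2}\|_F^2.$$

Thus $X=0$, which means that $\widehat S^{1/2}Z\widehat S^{-1/2}$ is skew-Hermitian. A skew-Hermitian matrix with real eigenvalues is zero. □

### 2.3. The size of the exponents

Lemma 2.3 has a quick consequence that is not needed later. Basu and Mohammad-Nezhad [2] proved that the central path is analytic in $\mu^{1/\rho}$ at zero for some integer $\rho\le2^{O(n^4)}$. We obtain $\rho\le2^{O(n)}$. Example 5.2 shows that exponential growth is necessary.

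**Proposition 2.1.** *Under Assumption 2.1 there is a positive integer $q\le6^{n/2}$ such that every $q\alpha_j$ is an integer and $(\omega_\mu,\lambda_\mu)$ is analytic in $\mu^{1/(2q)}$ at zero.*

*Proof.* Consider the equations $x_j=\alpha_j$ for those $j$ with $\alpha_j\in\{0,1\}$, together with $x_i+x_j=x_k+x_l$ whenever $\alpha_i+\alpha_j=\alpha_k+\alpha_l$. Let $x$ solve the associated homogeneous system. Then $X\mapsto\operatorname{diag}(x)\cdot X$ acts as a scalar on each weight, and as zero on the weights $0$ and $2$. Lemma 2.3 gives $x=0$.

Thus $\alpha$ is the unique solution. After common factors are removed, each row has Euclidean norm at most $\sqrt6$. Cramer's rule and Hadamard's inequality, applied to $n$ independent rows, give $q$.

The matrices $H_k(\mu)$ and $B(\mu)$ are now polynomials in $s=\mu^{1/(2q)}$. The coefficient vector in (2.8) is a critical point of

$$c_0-\ln\det\Big(S+c_0B(\mu)+\sum_kc_kH_k(\mu)\Big),$$

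because this differs from (2.2) by a function of $\mu$ alone. The vector converges as $s\to0$. At the limit, the matrix in parentheses is $\widehat S\succ0$, and the Hessian in $c$ is positive definite by linear independence. The analytic implicit function theorem shows that $c$, and hence $(\omega_\mu,\lambda_\mu)$, is analytic in $s$. □

## 3. Implicit Determinant Method for the Degenerate Case

Let $\mathcal W=\{0\}\cup\{\alpha_i+\alpha_j:1\le i,j\le n\}$. For $w\in\mathcal W$, let

$$k_w=\dim\big((U^{\mathrm H}\mathcal LU)\cap\mathcal E_w\big),$$

where $U$ is any limiting frame. The *pattern* of the problem consists of the integers $k_w$ and the outcomes of all comparisons among the numbers $0$ and $\alpha_i+\alpha_j$. The system below depends on the exponents only through the pattern. In this section the pattern is taken as known.

### 3.1. The defining system

Fix a unitary matrix $U$, to be thought of as an approximate limiting frame. The unknown frame is

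$$T=U(I+Z),\qquad Z\in\mathcal Z=\{Z\in\mathbb C^{n\times n}:Z_{ij}=0\text{ unless }\alpha_i<\alpha_j\}.$$

Let $P_w(X)\in\mathbb R^{N_w}$ list the independent real coordinates of the entries of $X$ with weight greater than $w$. Define $K_w(Z)\in\mathbb R^{N_w\times d}$ by

$$K_w(Z)v=P_w\Big(T^{\mathrm H}\Big(\sum_{i=1}^dv_iA_i\Big)T\Big).$$

We require $K_w(Z)$ to have nullity $k_w$. As in the IDM, and in its block form for rank defects [6], we express this through a bordered system:

$$M_w(Z)\begin{bmatrix}V_w(Z)\\F_w(Z)\end{bmatrix}
\equiv\begin{bmatrix}K_w(Z)&G_w\\C_w^{\mathrm T}&0\end{bmatrix}
\begin{bmatrix}V_w(Z)\\F_w(Z)\end{bmatrix}
=\begin{bmatrix}0\\I_{k_w}\end{bmatrix}.\tag{3.1}$$

The borders $C_w\in\mathbb R^{d\times k_w}$ and $G_w\in\mathbb R^{N_w\times(N_w-d+k_w)}$ are constant. Empty blocks are omitted.

Suppose that $M_w(Z)$ is nonsingular. Then $C_w^{\mathrm T}$ is injective on $\ker K_w(Z)$. It follows that $F_w(Z)=0$ if and only if this kernel has dimension $k_w$, in which case the columns of $V_w(Z)$ span it.

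If $U$ is a limiting frame, and the columns of $C_w$ and $G_w$ are bases of $\ker K_w(0)$ and $\ker K_w(0)^{\mathrm T}$, then $M_w(0)$ is nonsingular.

Differentiating (3.1) in any direction gives

$$M_w(Z)\begin{bmatrix}\dot V_w\\\dot F_w\end{bmatrix}=\begin{bmatrix}-\dot K_wV_w\\0\end{bmatrix}.\tag{3.2}$$

Thus one factorization for each $w$ provides both $F_w$ and its derivatives.

Given an initial guess $\omega^0$, the defining system for $z=(Z,\omega,\lambda)$ is

$$\boldsymbol f(z)\equiv\begin{bmatrix}
(F_w(Z))_{w\in\mathcal W}\\[1mm]
P_0(T^{\mathrm H}S(\omega,\lambda)T)\\[1mm]
C_0^{\mathrm T}(\omega-\omega^0)
\end{bmatrix}=\mathbf 0.\tag{3.3}$$

The second block says that the columns of $T$ with positive exponent are null vectors of $S(\omega,\lambda)$. The third selects one minimizer when there are several. The first takes the place of the equation $f_\omega=0$ in the smooth IDM; see Example 5.1.

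Since $d+1\le n^2$, there are fewer than $2n^2$ real unknowns. There are $O(n^2)$ bordered matrices, each of order less than $2n^2$, and $O(n^6)$ equations.

**Theorem 3.1.** *Let Assumption 2.1 hold and let $\omega^*\in\Omega^*$. Take a limiting frame $U$, borders for which all $M_w(0)$ are nonsingular, and $\omega^0=\omega^*$. Then $z^*=(0,\omega^*,\lambda^*)$ is a zero of $\boldsymbol f$, and the Jacobian at $z^*$ has full column rank. In particular,*

$$\|z-z^*\|=O(\|\boldsymbol f(z)\|)\qquad\text{as }z\to z^*.$$

*Proof.* We may assume $U=I$. Put $S=S(\omega^*,\lambda^*)$. The definition of $k_w$ and Lemma 2.2 give $\boldsymbol f(z^*)=\mathbf 0$. Let $(Z,\dot\omega,\dot\lambda)$ be in the kernel of the Jacobian.

*Step 1: the linearized equations.* Since $\dot F_w=0$, Eq. (3.2) gives $\dot K_wV_w+K_w\dot V_w=0$. The columns of $V_w$ span $\ker K_w$, so

$$Z\cdot X\in\mathcal L+\mathcal E_w\qquad\text{for all }X\in\mathcal L\cap\mathcal E_w,\ w\in\mathcal W.\tag{3.4}$$

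The second block of (3.3) gives

$$Z\cdot S+\dot\lambda B-\sum_i\dot\omega_iA_i\in\mathcal E_0.\tag{3.5}$$

Since $S\in\mathcal E_0$, we have $Z\cdot S\in\mathcal E_1$. The matrix $Y^*$ in (2.7) has only entries of weight $2$ and satisfies (2.3). Taking its inner product with (3.5) gives $\dot\lambda=0$. Hence

$$Z\cdot S\in\mathcal L+\mathcal E_0.\tag{3.6}$$

*Step 2: passage to the graded limit.* Suppose that $Z\ne0$. Let $\gamma>0$ be the largest value of $\alpha_j-\alpha_i$ with $Z_{ij}\ne0$. Let $Z_\gamma\ne0$ consist of the entries of $Z$ for which this value is attained.

Let $X\in\mathcal E_w$ satisfy $Z\cdot X=H+R$, with $H\in\mathcal L$ and $R\in\mathcal E_w$. The entry $Z_{ij}$ raises weights by $\alpha_j-\alpha_i$. Therefore

$$Z\cdot X\in\mathcal E_{w+\gamma},\qquad(Z\cdot X)_{[w+\gamma]}=Z_\gamma\cdot X_{[w]}.$$

It follows that $H\in\mathcal L\cap\mathcal E_{w+\gamma}$. Since $\gamma>0$, the matrix $R$ has no entries of weight $w+\gamma$. Thus

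$$Z_\gamma\cdot X_{[w]}=H_{[w+\gamma]}\in\widehat{\mathcal L}.$$

Applying this to (3.4) and (3.6), we obtain

$$Z_\gamma\cdot\widehat{\mathcal L}\subset\widehat{\mathcal L},\qquad Z_\gamma\cdot S\in\widehat{\mathcal L}.$$

Also $Z_\gamma\cdot B_{[2]}=0$, because no position has weight greater than $2$. The matrix $Z_\gamma$ is nilpotent, so Lemma 2.3 gives $Z_\gamma=0$. This contradiction shows that $Z=0$.

*Step 3: the remaining unknowns.* Now (3.5) says that $\dot\omega\in\ker K_0(0)$. The third block of (3.3) gives $C_0^{\mathrm T}\dot\omega=0$. Since $M_0(0)$ is nonsingular, $\dot\omega=0$. □

### 3.2. Algorithm

We apply the Gauss–Newton method to (3.3). Let $J$ denote the Jacobian and $J^\dagger$ its pseudoinverse.

**Algorithm 3.1.** Implicit determinant method with a known pattern

> **Require:** the data, the pattern, a unitary $U$, borders $C_w,G_w$, a guess $(\omega^0,\lambda^0)$, a step count $m$.
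>
> **Ensure:** $z_m=(Z_m,\omega^m,\lambda^m)$ and $T_m=U(I+Z_m)$.
>
> 1. Set $z_0=(0,\omega^0,\lambda^0)$.
> 2. For $j=0,\dots,m-1$, evaluate $\boldsymbol f(z_j)$ and $J(z_j)$ using (3.1)–(3.3), and set $z_{j+1}=z_j-J(z_j)^\dagger\boldsymbol f(z_j)$.

We allow the algorithm to be run with Hermitian matrices $\widetilde A_i$ in place of $A_i$, where

$$\|\widetilde A_i-A_i\|_2\le\delta\qquad(0\le i\le d).\tag{3.7}$$

The pattern is always that of the exact problem. The perturbed system need not have a zero.

**Theorem 3.2.** *Fix a limiting frame, borders and $\omega^*$ as in Theorem 3.1, with $S(\omega^*,\lambda^*)$ of maximal rank. There are $\eta,K>0$ with the following property. Suppose that $U$, the borders and $(\omega^0,\lambda^0)$ are within $\eta$ of these choices and of $(\omega^*,\lambda^*)$, and that (3.7) holds with $\delta\le\eta$. Then Algorithm 3.1 is well defined, and there is $\bar z=(\bar Z,\bar\omega,\lambda^*)$ such that*

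$$\|z_{j+1}-\bar z\|\le K(\|z_j-\bar z\|^2+\delta),\qquad
\|z_j-\bar z\|\le K\max\{2^{-2^j},\delta\}.\tag{3.8}$$

*Here $\bar\omega\in\Omega^*$ and $\|\bar\omega-\omega^*\|\le K\|\omega^0-\omega^*\|$. The columns of $U(I+\bar Z)$ with positive exponent span $\ker S(\bar\omega,\lambda^*)$.*

*Proof.* We first construct a zero $\bar z$ of the system with exact data. Let $U_*$ be the fixed limiting frame. For small $\eta$, block elimination gives

$$U^{\mathrm H}U_*=(I+\bar Z)R,$$

where $\bar Z\in\mathcal Z$ is $O(\eta)$ and $R$ is nonsingular and block lower triangular. Congruence by $R^{-1}$ maps each $\mathcal E_w$ onto itself. Since $U(I+\bar Z)=U_*R^{-1}$, the kernel $\mathcal N_w$ of $K_w(\bar Z)$ is the same as for the frame $U_*$. Hence $F_w(\bar Z)=0$.

There is a unique $\bar\omega\in\omega^*+\mathcal N_0$ with $C_0^{\mathrm T}(\bar\omega-\omega^0)=0$, and $\|\bar\omega-\omega^*\|=O(\|\omega^0-\omega^*\|)$. The matrix $U_*^{\mathrm H}S(\bar\omega,\lambda^*)U_*$ lies in $\mathcal E_0$. For small $\eta$ it is positive definite on the block of exponent zero, since this is true at $\omega^*$. Thus $\bar\omega\in\Omega^*$, the kernel is as stated, and $\boldsymbol f(\bar z)=\mathbf 0$.

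Let $\widetilde{\boldsymbol f}$ and $\widetilde J$ refer to the perturbed data. They depend smoothly on all inputs. By Theorem 3.1, the pseudoinverse $\widetilde J^\dagger$ and the second derivatives of $\widetilde{\boldsymbol f}$ are uniformly bounded on a ball of radius $2r$ about $z^*$, provided $r$ and $\eta$ are small. Also $\|\widetilde{\boldsymbol f}(\bar z)\|=O(\delta)$.

Put $e_j=\|z_j-\bar z\|$. Taylor's formula and $\widetilde J^\dagger\widetilde J=I$ give $e_{j+1}\le K_1(e_j^2+\delta)$ in this ball. Decrease $r$ so that $4K_1r\le1$. Then decrease $\eta$ so that $\|\bar z-z^*\|$, $e_0$ and $2K_1\eta$ are at most $r$. By induction $e_j\le r$ for all $j$.

The numbers $u_j=2K_1e_j$ satisfy $u_0\le1/2$ and $u_{j+1}\le\max\{u_j^2,4K_1^2\delta\}$, where $4K_1^2\delta\le1/2$. Hence $u_j\le\max\{2^{-2^j},4K_1^2\delta\}$, which proves (3.8). □

With exact data the convergence is quadratic. With inexact data the iteration reaches an $O(\delta)$ neighborhood of a solution of the *exact* problem.

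## 4. Recovery from Inexact Data

We return to (1.1), so $B=I$. We now show that neither the pattern nor an initial guess has to be supplied.

### 4.1. Algorithm

The central path of the perturbed problem is reliable as long as $\mu$ is much larger than $\delta$. We stop at $\mu=\sqrt\delta$ and read the pattern there. If a Newton step for (2.2) changes $S$ by $\Delta S$, its *decrement* is $\|S^{-1/2}\Delta S\,S^{-1/2}\|_F$.

**Algorithm 4.1.** Implicit determinant method for inexact data

> **Require:** a small $\delta>0$ and Hermitian $\widetilde A_0,\dots,\widetilde A_d$ satisfying (3.7).
>
> **Ensure:** an approximate minimizer, optimal value and eigenspace.
>
> 1. Set $\mu=\sqrt\delta$ and $\tau=(\ln(1/\delta))^{-1/2}$. By path following, find $(\omega^0,\lambda^0)$ at which the perturbed barrier function has decrement at most $1/2$.
> 2. Compute $\widetilde S=\lambda^0I-\widetilde A(\omega^0)=U\operatorname{diag}(\sigma_j)U^{\mathrm H}$ with $\sigma_1\ge\dots\ge\sigma_n$. Set $a_j=\ln\sigma_j/\ln\mu$.
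> 3. Use $0$ and $a_i+a_j$ as estimates of $0$ and $\alpha_i+\alpha_j$. Declare one of these numbers larger than another if its estimate is larger by more than $\tau$. This fixes $\mathcal Z$ and the maps $P_w$.
> 4. For each $w$, form $K_w(0)$ from $U$ and the perturbed data, and replace its singular values below $\tau$ by zero. Let $C_w$ and $G_w$ be orthonormal bases of the right and left null spaces of the result, and let $k_w$ be the number of columns of $C_w$.
> 5. Run Algorithm 3.1 with $m=\lceil\log_2\log_2(1/\delta)\rceil$. Return $\omega^m$, $\lambda^m$ and the span $\mathcal V$ of the columns of $T_m$ with positive exponent.

The algorithm stops with failure if a step cannot be carried out. We work in exact arithmetic and count spectral decompositions separately. The distance between two subspaces is the norm of the difference of their orthogonal projectors.

### 4.2. Accuracy and cost

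**Theorem 4.1.** *Suppose that the set of minimizers of (1.1) is nonempty and bounded. There are $K,\delta_0>0$, depending on $A_0,\dots,A_d$, with the following property. For every $0<\delta\le\delta_0$ and all data satisfying (3.7), Algorithm 4.1 succeeds, and there is an exact minimizer $\bar\omega$ with*

$$\|\omega^m-\bar\omega\|+|\lambda^m-\lambda^*|+\operatorname{dist}\big(\mathcal V,\ker(\lambda^*I-A(\bar\omega))\big)\le K\delta.$$

*Moreover, $S(\bar\omega,\lambda^*)\succeq S^*/(12n)$.*

*The algorithm uses $O(\sqrt n\log(1/\delta))$ barrier Newton steps, $O(n^2)$ eigenvalue or singular value decompositions, and $m$ Gauss–Newton steps. The constants in these counts are absolute. All matrices have size polynomial in $n$.*

*Proof.* *Step 1: the starting point.* Since $\Omega^*$ is nonempty and bounded, there is $c>0$ such that the largest eigenvalue of $\sum\omega_iA_i$ is at least $2c\|\omega\|$. For small $\delta$, every feasible point of the perturbed problem therefore satisfies

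$$\lambda\ge c\|\omega\|-\|\widetilde A_0\|_2.\tag{4.1}$$

In particular, its barrier function at $\mu=1$ has a lower bound that is uniform in the perturbation.

We use two standard facts about this barrier [18]. A damped Newton step decreases it by an absolute constant while the decrement exceeds $1/9$. From a point of decrement at most $1/9$ at parameter $1$, path following reaches such a point at parameter $\mu$ in $O(1+\sqrt n\log(1/\mu))$ steps. Starting from $(0,\|\widetilde A_0\|_F+1)$, the first phase takes a number of steps bounded independently of $\delta$. This gives the stated count once $\delta_0$ is small.

*Step 2: comparison with the exact path.* Let $\Delta S$ belong to the Newton step at $(\omega^0,\lambda^0)$, and put

$$\widetilde Y=\mu(\widetilde S^{-1}-\widetilde S^{-1}\Delta S\,\widetilde S^{-1}).$$

The Newton equations and the bound on the decrement give

$$\operatorname{tr}\widetilde Y=1,\qquad\langle\widetilde Y,\widetilde A_i\rangle=0\ \ (i\ge1),\qquad
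\tfrac12\mu\widetilde S^{-1}\preceq\widetilde Y\preceq\tfrac32\mu\widetilde S^{-1}.$$

Hence $\lambda^0=\langle\widetilde Y,\widetilde A_0+\widetilde S\rangle\le\|\widetilde A_0\|_2+3n\mu/2$. By (4.1), the point $(\omega^0,\lambda^0)$ is uniformly bounded.

Both $Y_\mu$ and $\widetilde Y$ are positive definite with trace one. From (2.4) and its perturbed analogue,

$$\begin{aligned}
\langle Y_\mu,\widetilde S\rangle&=n\mu+\lambda^0-\lambda_\mu+O(\delta),\\
\langle\widetilde Y,S_\mu\rangle&=\langle\widetilde Y,\widetilde S\rangle+\lambda_\mu-\lambda^0+O(\delta).
\end{aligned}$$

The left sides are nonnegative. Their sum is at most $\frac52n\mu+O(\mu^2)\le3n\mu$. It follows that

$$\frac1{6n}S_\mu\preceq\widetilde S\preceq3nS_\mu,\qquad\lambda^0-\lambda^*=O(\mu).\tag{4.2}$$

*Step 3: identification of the pattern.* Let $U_*$ be a limiting frame. By (4.2) and Theorem 2.1, the matrix $U_*^{\mathrm H}\widetilde SU_*$ lies between two fixed positive multiples of $D_\mu^2$. So $\sigma_j$ has exact order $\mu^{\alpha_j}$, and

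$$a_j=\alpha_j+O(1/\ln(1/\delta))=\alpha_j+o(\tau).$$

Since $\tau\to0$, all comparisons in step 3 of the algorithm are correct for small $\delta$.

Put $Q=U_*^{\mathrm H}U$. Evaluating $\widetilde S$ on its $j$-th eigenvector gives

$$\sum_i\mu^{\alpha_i}|Q_{ij}|^2=O(\mu^{\alpha_j}).$$

Thus the strictly upper blocks of $Q$ are $O(\mu^\gamma)$ for a fixed $\gamma>0$. In any two-by-two partition of a unitary matrix, the off-diagonal blocks have equal Frobenius norms. So the strictly lower blocks are $O(\mu^\gamma)$ too. Taking polar factors of the diagonal blocks, we see that $U$ is within $O(\mu^\gamma)$ of a limiting frame.

Consequently, each matrix in step 4 is within $O(\mu^\gamma+\delta)=o(\tau)$ of the exact matrix $K_w(0)$ for a limiting frame. These exact matrices have constant rank $d-k_w$. By compactness, their nonzero singular values have a positive lower bound. Hence step 4 finds every $k_w$ correctly.

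*Step 4: local convergence.* Let $\mathcal K$ be the set of all choices of a limiting frame, orthonormal bases of the exact null spaces as borders, and a point $(\omega^*,\lambda^*)$ with $S(\omega^*,\lambda^*)\succeq S^*/(6n)$. This set is compact, and Theorem 3.2 applies at each of its elements.

By Steps 2 and 3, every limit point as $\delta\to0$ of the inputs to Algorithm 3.1 belongs to $\mathcal K$. Hence their distance to $\mathcal K$ tends to zero, uniformly over (3.7).

Shrink each neighborhood given by Theorem 3.2 so that $S(\bar\omega,\lambda^*)\succeq S^*/(12n)$ there. This is possible because these matrices are supported on the block on which $S^*$ is positive definite. Finitely many of the neighborhoods cover $\mathcal K$. Since $2^{-2^m}\le\delta$, the conclusion follows from (3.8). □

The proof is unchanged if the error in (3.7) is bounded by a fixed multiple of $\delta$. This lets us treat matrix inequalities with unbounded solution sets.

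**Corollary 4.1.** *Suppose that $A(\omega)\preceq0$ has a solution and that $A_1,\dots,A_d$ are linearly independent. For all sufficiently small $\delta$, one can compute from $\delta$ and (3.7), at the cost stated in Theorem 4.1, a point within $O(\delta)$ of an exact solution of maximal rank. The constant and the threshold depend on the exact data.*

*Proof.* For $x\in\mathbb R^{d+1}$, put

$$X(x)=\operatorname{diag}\Big(-\sum_{i=0}^dx_iA_i,\ x_0\Big).$$

This linear map is injective. Its image contains a nonzero positive semidefinite matrix, so $\operatorname{tr}X(x)$ is a nonzero linear form. Use $\operatorname{tr}X(x)=1$ to eliminate the variable whose perturbed coefficient has the largest modulus. There are finitely many possible choices, and for small $\delta$ the exact coefficient is nonzero.

We obtain an affine family whose coefficients are known with error $O(\delta)$. Its linear part consists of independent traceless matrices, so the largest eigenvalue of $-X$ tends to infinity with the parameters. Theorem 4.1 applies, and $\lambda^*\le0$.

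Let $\bar x$ be the exact minimizer that it provides. If $\lambda^*<0$, then $X(\bar x)\succeq|\lambda^*|I$. If $\lambda^*=0$, the minimizers are exactly the $x$ for which $X(x)$ is positive semidefinite with trace one. In that case $X(\bar x)$ dominates a fixed positive multiple of one of maximal rank, whose last diagonal entry is positive.

In both cases $\bar x_0$ is bounded away from zero, and $(\bar x_1,\dots,\bar x_d)/\bar x_0$ is a solution of maximal rank. Applying the same division to the computed point preserves the error $O(\delta)$. □

The perturbed inequality in this corollary may have no solution at all.

The order $\delta$ in Theorem 4.1 is best possible. Translating $\omega$ by a vector of length $\delta$ changes the data by $O(\delta)$ and moves a unique minimizer by $\delta$.

The theorem is asymptotic. We give no estimate of $\delta_0$, and the identification step may require a very small $\delta$ when distinct exponents are close together.

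## 5. Examples

**Example 5.1.** This example relates (3.3) to the smooth IDM. Let

$$A(\omega)=-\begin{bmatrix}1&\omega\\\omega&0\end{bmatrix}.$$

Then $(\omega^*,\lambda^*)=(0,0)$, the exponents are $(0,1)$, and $U=I$ is a limiting frame. Put $\zeta=Z_{12}$. The second block of (3.3) is

$$(1+\lambda)\zeta+\omega=0,\qquad(1+\lambda)|\zeta|^2+2\omega\operatorname{Re}\zeta+\lambda=0.$$

These equations say that $x=(\zeta,1)^{\mathrm T}$ is an eigenvector. By themselves they describe a whole eigenvalue curve.

Since $A_1$ has weight $1$, we have $k_1=1$. With suitable borders, the first block of (3.3) adds the equation $2\operatorname{Re}\zeta=0$. This is $x^{\mathrm H}A'(\omega)x=0$, the condition expressed by $f_\omega=0$ in [4, 5]. The combined system is regular.

**Example 5.2.** This example adapts the repeated squaring in Sturm's construction [22]. Let $d\ge2$, $n=2d$, $\omega_{d+1}\equiv0$, and

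$$A(\omega)=-\bigoplus_{j=1}^d\begin{bmatrix}1&\omega_j\\\omega_j&\omega_{j+1}\end{bmatrix}.$$

We have $\varphi\ge0$, with equality exactly when $\omega_j^2\le\omega_{j+1}$ for all $j$. Hence $\Omega^*=\{0\}$ and $\lambda^*=0$.

Requiring $0$ to be an eigenvalue of multiplicity $d$ gives the equations $\omega_{j+1}=\omega_j^2$. Their zero has multiplicity $2^d$. By Theorem 3.1, the corresponding zero of (3.3) is regular.

At the point $\omega_j=s^{2^{j-1}}$ with $s>0$, we have $\varphi\le s^{2^d}$. Now replace $A_1$ by $A_1-\delta I$, so that the objective becomes $\varphi(\omega)-\delta\omega_1$. For $s=(\delta/2)^{1/(2^d-1)}$, its value at that point is at most $-\delta s/2$. Since $\varphi\ge0$, every minimizer of the perturbed problem satisfies

$$\omega_1\ge\tfrac12(\delta/2)^{1/(2^d-1)}.\tag{5.1}$$

For $d=5$ and $\delta=10^{-16}$, the right side exceeds $0.14$. In contrast, the output of Algorithm 4.1 is $O(\delta)$ as $\delta\to0$.

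The same input is admissible for both the original and the perturbed problem. So (5.1) also shows that no algorithm can satisfy Theorem 4.1 with $K$ and $\delta_0$ both locally uniform in the exact data.

Finally, consider the central path of the original problem. Feasibility and $\lambda_\mu=O(\mu)$ give $|(\omega_\mu)_j|=O(\mu^{2^{j-1-d}})$, by descending induction on $j$. Insert the point above in (2.4), with $s=\mu^{2^{-d}}$ and $\lambda=\mu$. This gives $S(\omega,\mu)\preceq(n+1)S_\mu$, and hence

$$\lambda_\mu+(\omega_\mu)_2\ge\mu^{2^{1-d}}/(n+1).$$

Thus $(\omega_\mu)_2$ has exact order $\mu^{2^{1-d}}$. Analyticity in $\mu^{1/\rho}$ therefore requires $\rho\ge2^{n/2-1}$.

## 6. Conclusions

For the largest eigenvalue of an affine Hermitian family with a nonempty bounded set of minimizers, the IDM always has a regular defining system of polynomial size. No condition on multiplicity, transversality, complementarity or growth is needed. For each fixed problem, a minimizer can therefore be recovered at polynomial cost with an error proportional to the error in the data, once that error is small enough and a bound for it is known.

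The proof uses the convexity of (1.1), and it does not cover interior eigenvalues or nonlinear families. We have not analysed rounding errors or run numerical experiments. A practical implementation will need a sharper rule for identifying the pattern.
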